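# A Short Proof of Weak Convergence for the Hybrid CQ Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kesornprom and Cholamjiak proved that their hybrid CQ algorithm converges weakly for a consistent split feasibility problem whose sets are sublevel sets of convex functions bounded on bounded sets. We give a shorter, self-contained proof. It rests on the fact that all gradients used in one iteration are nonnegative multiples of a single vector. As a result, the main estimate either follows from a sign, or the line-search test reduces to a bound on the length of one step. We keep the parameter ranges of the algorithm and need neither of the two limit conditions in the original theorem. The proof also shows that the line-search test can be skipped whenever the trial point violates the relaxed constraint in the range space.

**Keywords:** split feasibility problem; relaxed CQ algorithm; line-search; half-space; weak convergence

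## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}. \tag{1}$$
Byrne's CQ algorithm [2] solves it by means of the projections onto $C$ and $Q$. For sublevel sets $C=\{c\le 0\}$ and $Q=\{q\le 0\}$ of convex functions, Yang [3] replaced these sets at the iterate $x_n$ by
$$C_n=\{x: c(x_n)+\langle \xi_n,x-x_n\rangle\le 0\},\qquad Q_n=\{v: q(Ax_n)+\langle \eta_n,v-Ax_n\rangle\le 0\}, \tag{2}$$
where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. His relaxed method takes projected gradient steps for
$$f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2,\qquad \nabla f_n(x)=A^*(I-P_{Q_n})Ax. \tag{3}$$
Xu [4] proved its weak convergence in Hilbert spaces.

The step size in Yang's method depends on $\|A\|$. Qu and Xiu [5] avoided this with a line-search, and López et al. [6] avoided it with a self-adaptive quotient. In 2019, Suantai, Kesornprom and Cholamjiak [7] combined the two devices in Algorithm 1 below, which is their Algorithm 4. Their main theorem gives weak convergence to a point of $S$ under Assumptions (A1)–(A3) of Section 3 and the conditions
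$$\lim_{n\to\infty}\theta_n=0,\qquad \liminf_{n\to\infty}\beta_n(4-\beta_n)>0 \tag{4}$$
on the parameters of the self-adaptive step.

Their proof treats $f_n$ as a convex function with a Lipschitz gradient. So does the closest estimate we know in the wider literature, that of Bello Cruz and Nghia [8] for forward–backward splitting with the same line-search.

In this note, we use instead the fact that $Q_n$ is a half-space, so that $\nabla f_n$ has only one direction. The formula expressing this is classical, and it underlies the subgradient-projection form of the relaxed method (see [9]). Our contribution is the two-case argument in Step 1 of the proof of Theorem 1, which replaces the main computation of [7]. It yields the theorem of [7] without (4). The remaining steps are standard, and we both credit them and prove them in full.

## 2. Preliminaries

Write $t^+=\max\{t,0\}$. We use two elementary properties of metric projections in a real Hilbert space.

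(i) If $K$ is nonempty, closed and convex, then $\langle w-P_Kw,\,P_Kw-z\rangle\ge0$ for every $w$ and every $z\in K$.

(ii) If $K=\{v:\langle e,v\rangle\le b\}$ with $\|e\|=1$, then $v-P_Kv=(\langle e,v\rangle-b)^+e$. The same formula holds when $e=0$ and $b=0$, in which case $K$ is the whole space.

We also use the weak sequential compactness of closed balls. In particular, a bounded sequence with only one weak cluster point converges weakly to that point.

## 3. Main Results

As in [7], we assume the following.

(A1) $C=\{x:c(x)\le0\}$ and $Q=\{v:q(v)\le 0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and bounded on bounded sets.

(A2) A subgradient of $c$ is available at each point of $H_1$, and a subgradient of $q$ at each point of $H_2$.

(A3) $S\neq\emptyset$.

**Algorithm 1** ([7]). *Fix $x_1\in H_1$, $\sigma>0$, $\rho\in(0,1)$ and $\mu\in(0,\frac12)$, together with numbers $\beta_n\in(0,4)$ and $\theta_n\in(0,1)$. Given $x_n$, let $\alpha_n$ be the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the point*
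$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n))$$
*passes the test*
$$\alpha_n\|\nabla f_n(x_n)-\nabla f_n(y_n)\|\le\mu\|x_n-y_n\|. \tag{5}$$
*Then put*
$$x_{n+1}=y_n-\tau_n\nabla f_n(y_n),\qquad \tau_n=\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n}. \tag{6}$$

The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. Hence $Q_n$ is a half-space or all of $H_2$, and we may write $Q_n=\{v:\langle e_n,v\rangle\le b_n\}$ as in (ii). Put
$$a_n=A^*e_n,\qquad d_n(x)=(\langle a_n,x\rangle-b_n)^+=\operatorname{dist}(Ax,Q_n).$$
Then $\|a_n\|\le\|A\|$, the function $d_n$ is $\|A\|$-Lipschitz, and
$$f_n(x)=\tfrac12d_n(x)^2,\qquad \nabla f_n(x)=d_n(x)\,a_n. \tag{7}$$
Every $z\in S$ satisfies $\langle a_n,z\rangle\le b_n$, so
$$\langle a_n,x-z\rangle\ge d_n(x)\quad\text{whenever } d_n(x)>0. \tag{8}$$

**Lemma 1** (cf. [5]). *Under (A1)–(A3), the line-search terminates and $\inf_n\alpha_n>0$.*

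**Proof.** By (7), $\nabla f_n$ is $\|A\|^2$-Lipschitz, so every trial value $\alpha$ with $\alpha\|A\|^2\le\mu$ passes (5). Thus the search stops, and either $\alpha_n=\sigma$ or $(\alpha_n/\rho)\|A\|^2>\mu$. □

**Theorem 1.** *Under (A1)–(A3), the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S$.*

**Proof.** Fix $z\in S$, and put $r_n=d_n(x_n)$ and $s_n=d_n(y_n)$. In the first two steps we drop the index $n$.

*Step 1: from $x_n$ to $y_n$.* Since $y=P_{C_n}(x-\alpha ra)$ and $z\in C_n$, property (i) gives
$$\langle x-y,y-z\rangle\ge\alpha r\langle a,y-z\rangle .$$

- If $s>0$, the right side is at least $\alpha rs$, by (8).
- If $s=0$, the test (5) reads $\alpha r\|a\|\le\mu\|x-y\|$. Since $r\langle a,x-z\rangle\ge0$ by (8), the right side is at least $\alpha r\langle a,y-x\rangle\ge-\mu\|x-y\|^2$.

In either case $\langle x-y,y-z\rangle\ge\alpha rs-\mu\|x-y\|^2$. Expanding $\|(x-y)+(y-z)\|^2$, we obtain
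$$\|x-z\|^2\ge\|y-z\|^2+(1-2\mu)\|x-y\|^2+2\alpha rs. \tag{9}$$

*Step 2: from $y_n$ to $x_{n+1}$.* By (6) and (7), $x_{n+1}=y-\tau sa$ and $\tau\|a\|^2\le\beta/2<2$. So (8) gives
$$\|x_{n+1}-z\|^2-\|y-z\|^2=\tau^2s^2\|a\|^2-2\tau s\langle a,y-z\rangle\le\tau s^2(\tau\|a\|^2-2)\le0. \tag{10}$$

*Step 3: the limit.* By (9) and (10), $\|x_n-z\|$ is nonincreasing. It therefore converges, and $\{x_n\}$ is bounded. The same inequalities, with $\mu<\frac12$ and Lemma 1, give $\|x_n-y_n\|\to0$ and $r_ns_n\to0$. Since $|r_n-s_n|\le\|A\|\|x_n-y_n\|$, we get $r_n^2\le(r_n-s_n)^2+2r_ns_n\to0$.

The sequence $\{\xi_n\}$ is bounded by (A1), because $\|\xi_n\|\le\sup_{\|u\|\le1}c(x_n+u)-c(x_n)$. Likewise $\{\eta_n\}$ is bounded. Substituting $y_n\in C_n$ and $P_{Q_n}Ax_n\in Q_n$ into (2) gives
$$c(x_n)\le\|\xi_n\|\|x_n-y_n\|\to0,\qquad q(Ax_n)\le\|\eta_n\|\,r_n\to0. \tag{11}$$
Suppose that $x_{n_k}\rightharpoonup p$, and take $\xi\in\partial c(p)$. Letting $k\to\infty$ in $c(p)\le c(x_{n_k})+\langle\xi,p-x_{n_k}\rangle$ gives $c(p)\le0$. The same argument with $Ax_{n_k}\rightharpoonup Ap$ gives $q(Ap)\le0$. Thus every weak cluster point lies in $S$.

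If $p$ and $p'$ are weak cluster points, it follows that
$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$
converges. Taking the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. Hence $\{x_n\}$ converges weakly to a point of $S$. □

Step 2 is the usual estimate for the step size of López et al. [6], written in scalar form. In Step 3, the bound on subgradients is standard [10, Proposition 7.8], the use of (11) follows [3,4], and the uniqueness argument is Opial's [11].

## 4. Comparative Analysis

We first compare the ingredients of the two proofs.

| Task | Proof in [7] | Present proof |
|---|---|---|
| Line-search step | Firm nonexpansiveness of $I-P_{Q_n}$, the convexity inequality for $f_n$ and a splitting of the gradient, in their Equations (32)–(35) | Two cases, according to whether $s_n=0$ |
| Self-adaptive step | A quantitative decrease, carried through their Equation (36) | Only the sign in (10) |
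| Vanishing residuals | Limits of two quotients, using (4), in their Equations (38)–(43) | $r_n^2\le(r_n-s_n)^2+2r_ns_n$ |
| Imported results | Lipschitz continuity of $\nabla f_n$, a line-search lemma and Opial's lemma | Only the facts in Section 2 |

One could also shorten the proof in [7] by repeating the calculation of Bello Cruz and Nghia [8, Proposition 4.1(i)] with $f_n$ and the indicator function of $C_n$. It gives
$$\|x_n-z\|^2\ge\|y_n-z\|^2+(1-2\mu)\|x_n-y_n\|^2+2\alpha_nf_n(y_n), \tag{12}$$
and this too would dispense with (4). That calculation applies the convexity inequality at both $x_n$ and $y_n$, splits the gradient, and invokes (5) at every iteration. Like the estimate in [7], it works for any closed convex set $Q_n\supset Q$. Step 1 avoids the calculation by using only half-spaces, which are all that Algorithm 1 produces. It also needs less from the line-search.

**Corollary 1.** *Assume (A1)–(A3). Modify Algorithm 1 so that a trial step is accepted as soon as either $Ay_n\notin Q_n$ or (5) holds. Then $\{x_n\}$ still converges weakly to a point of $S$.*

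**Proof.** Every trial value with $\alpha\|A\|^2\le\mu$ is still accepted, so Lemma 1 holds. Apart from that lemma, the proof of Theorem 1 uses (5) only when $s_n=0$, that is, when $Ay_n\in Q_n$. □

The next example shows that Step 1 is not a rearrangement of the earlier estimates. Both can fail for steps that Step 1 covers.

**Example 1.** Let $H_1=H_2=\mathbb R^2$, $A=I$, $c(u,v)=u-3v$, $q(u,v)=v$, $z=0$ and $\sigma=3$. Then $C_n=C$ and $Q_n=Q$. For both starting points below, the modified algorithm accepts $\alpha_1=3$, because $y_1\notin Q$.

- If $x_1=(1,1)$, then $y_1=(0.3,0.1)$. Equation (35) of [7] would give $\|y_1\|^2\le\|x_1\|^2-2\alpha_1f_1(x_1)=-1$, which is false.
- If $x_1=(3,0)$, then $y_1=(2.7,0.9)$. Inequality (12) would give $9\ge8.1+2.43$, which is false.

Inequality (9) holds in both cases.

## 5. Conclusions

Under (A1)–(A3), weak convergence of the hybrid CQ algorithm follows from the formula $\nabla f_n=d_na_n$, one distinction of cases and a standard limit argument. This proves the theorem of [7] in arbitrary real Hilbert spaces, for all parameters allowed by the algorithm and without the conditions (4). The same proof shows that the line-search test is needed only when the image of the trial point lies in $Q_n$.

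## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. Xu, H.K. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Probl.* **2010**, *26*, 105018.
5. Qu, B.; Xiu, N. A note on the CQ algorithm for the split feasibility problem. *Inverse Probl.* **2005**, *21*, 1655–1665.
6. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
7. Suantai, S.; Kesornprom, S.; Cholamjiak, P. A new hybrid CQ algorithm for the split feasibility problem in Hilbert spaces and its applications to compressed sensing. *Mathematics* **2019**, *7*, 789.
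8. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238; arXiv:1501.02501.
9. Cegielski, A.; Reich, S.; Zalas, R. Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. *Optimization* **2020**, *69*, 605–636; arXiv:1812.07450.
10. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
11. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
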